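\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\vf}{\mathit{vf}}
\newcommand{\MVSG}{\mathit{MVSG}}
\newcommand{\Crule}{\textsf{C-rule}}
\newcommand{\Vrule}{\textsf{V-rule}}
\newcommand{\CVrules}{\textsf{CV-rules}}

\title{Serializability by Counting Predecessors:\\
A Short Proof of the CV-Rules Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hoshino, Mitsunari,
Kambayashi, Kurosawa, and Nakazono that a finite multi-version history is
serializable exactly when some partial transaction order satisfies their
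C-rule and V-rule. The proof uses neither an order-extension theorem nor a
recursive topological sort. One rewriting of the definition of a maximum
handles the reads in both directions, and the serial order is given by a
formula: transactions are compared by their numbers of predecessors, with
ties broken by index. This counting device is classical; our contribution is
the resulting proof. The same formula shows that a transaction order satisfies
the two rules exactly when it contains a Multi-Version Serialization Graph
(MVSG), which recovers the equivalence with MVSG acyclicity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A history of transactions is serializable when running the transactions one
after another, in a suitable order, would give every read the version it
actually received. The definition asks for a total order, but a concurrency
control protocol often orders only those transactions that interact. It is
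therefore useful to know when a partial order is evidence enough.

Hoshino et al.~\cite{Hosh2026} answer this with \CVrules{}. Under \Crule{},
the source of a read comes before the reader. Under \Vrule{}, any further
writer of the item comes before the source or after the reader. Their main
theorem says that a history is serializable if and only if some partial order
obeys both rules. Its closest classical relatives are Papadimitriou's polygraph
criterion~\cite{Papa1979} and the Multi-Version Serialization Graph (MVSG)
theorem of Bernstein and Goodman~\cite{Bern1983}. The usual proofs of these
results have three parts: a topological sort, an argument that the sorted order
reproduces the reads, and a converse argument that a serial order meets the
criterion.

We reduce the first part to one strict inclusion of finite sets, by the known
device of counting predecessors~\cite{Cook1985}. We replace the other two by a
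single observation: when \Vrule{} is written with non-strict comparisons, the
two rules become, on a total order, the two clauses in the definition of a
maximum. The earlier proofs are already short, so the saving is modest. What we
obtain is a complete proof about as long as the sketch in~\cite{Hosh2026}, with
no extension theorem left to be supplied.

Our contributions are as follows. Throughout, histories are finite and follow
the model of~\cite{Hosh2026}.
\begin{itemize}
\item \textbf{A shorter proof.} We prove the \CVrules{} theorem at full
strength, with no auxiliary lemma, recursion, or argument by contradiction
(Theorem~\ref{thm:main}). We also show that the theorem implies that every
finite partial order has a linear extension, which is all that our counting
step establishes (Proposition~\ref{prop:extension}).
\item \textbf{MVSG equivalence.} With the same formula we show that the orders
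satisfying \CVrules{} are precisely the transaction orders containing some MVSG
(Theorem~\ref{thm:mvsg}).
\end{itemize}

Section~\ref{sec:background} fixes the model. Section~\ref{sec:cv} proves the
main theorem and compares the proof with earlier ones. Section~\ref{sec:mvsg}
treats MVSG, Section~\ref{sec:related} traces the ideas to their sources, and
Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

All definitions agree with those of~\cite{Hosh2026}, up to notation.

\subsection{Multi-Version Histories}

\begin{definition}[History]
A \emph{history} $h$ has a finite set $D$ of data items, transactions
$T=\{t_1,\dots,t_n\}$, and an initialization transaction $t_0\notin T$. Each
member of $T$ reads a subset of $D$ and writes a subset of $D$, while $t_0$
writes every item and reads none. Let $W_x\subseteq T\cup\{t_0\}$ be the set of
writers of $x$. Whenever $t_i$ reads $x$, the \emph{version function} of $h$
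names a \emph{source} $\vf(x,t_i)\in W_x\setminus\{t_i\}$.
\end{definition}

The numbering of $T$ is arbitrary. By ``a read $\vf(x,t_i)=t_j$'' we mean that
$t_i$ reads $x$ with source $t_j$.

\subsection{Serializability via Serial Execution}

\begin{definition}[Serializability]
A \emph{serial order} for $h$ is a strict total order $<$ on $T\cup\{t_0\}$,
with minimum $t_0$, such that every read $\vf(x,t_i)=t_j$ satisfies
\begin{equation}
\label{eq:serial}
t_j=\max\nolimits_{<}\{\,t_k\in W_x \mid t_k<t_i\,\}.
\end{equation}
The history is \emph{serializable} if it has a serial order.
\end{definition}

\section{\CVrules{}}
\label{sec:cv}

\subsection{Definition}

\begin{definition}[\CVrules{}]
A \emph{transaction order} is an irreflexive, transitive relation $\prec$ on
$T\cup\{t_0\}$ with $t_0\prec t$ for all $t\in T$. It satisfies \CVrules{} if
both of the following hold for every read $\vf(x,t_i)=t_j$.
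\begin{itemize}
\item \Crule{}: $t_j\prec t_i$.
\item \Vrule{}: $t_k\prec t_j$ or $t_i\prec t_k$, for each
$t_k\in W_x\setminus\{t_i,t_j\}$.
\end{itemize}
\end{definition}

We write $\preceq$ and $\le$ for the reflexive closures of $\prec$ and $<$.

\subsection{Main Theorem: Characterizing Serializability}

\begin{theorem}[\CVrules{} Equivalence~\cite{Hosh2026}]
\label{thm:main}
A history is serializable if and only if it has a transaction order satisfying
\CVrules{}.
\end{theorem}

\begin{proof}
Allowing equality in \Vrule{} absorbs its two exceptions, so for a read
$\vf(x,t_i)=t_j$ the rules say
\begin{equation}
\label{eq:cv}
t_j\prec t_i
\qquad\text{and}\qquad
\forall\, t_k\in W_x:\ \ t_k\preceq t_j\ \text{ or }\ t_i\preceq t_k .
\end{equation}
For a total order, $t_i\preceq t_k$ is the negation of $t_k\prec t_i$. Then
\eqref{eq:cv} says that $t_j$ is a member and an upper bound of
$\{t_k\in W_x\mid t_k\prec t_i\}$, which is~\eqref{eq:serial}. Hence
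\begin{equation}
\label{eq:total}
\text{the serial orders are exactly the total transaction orders satisfying
\CVrules{}.}
\end{equation}

\noindent\textbf{Sufficiency} (CV $\Rightarrow$ Serializable).
Let $\prec$ satisfy the rules, and put $P(t)=\{u\mid u\prec t\}$. Define a total
order $<$ by comparing the distinct pairs
\begin{equation}
\label{eq:rho}
\rho(t_i)=\bigl(\,|P(t_i)|,\ i\,\bigr)
\end{equation}
lexicographically. If $u\prec t$, then $P(u)\subseteq P(t)$ by transitivity and
$u\in P(t)\setminus P(u)$ by irreflexivity, so $u<t$. Thus $<$ has minimum $t_0$
and keeps every comparison asserted in~\eqref{eq:cv}. By~\eqref{eq:total}, it is
a serial order.

\medskip
\noindent\textbf{Necessity} (Serializable $\Rightarrow$ CV).
This is contained in~\eqref{eq:total}.
\end{proof}

\begin{example}
Let $t_1$, $t_2$, and $t_4$ write $x$, and let $t_3$ read $x$ from $t_4$. The
transaction order generated by $t_1\prec t_4$, $t_2\prec t_4$, and
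$t_4\prec t_3$ satisfies \CVrules{} and leaves $t_1$ and $t_2$ incomparable. The
predecessor counts of $t_0,\dots,t_4$ are $0,1,1,4,3$, so \eqref{eq:rho} gives
the serial order $t_0<t_1<t_2<t_4<t_3$.
\end{example}

\subsection{The Proofs Compared}
\label{sec:compared}

\begin{table}[ht]
\centering
\small
\caption{The steps of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:steps}
\medskip
\begin{tabular}{lll}
\hline
Step & Hoshino et al.~\cite{Hosh2026} & This paper\\
\hline
Obtain a total order & extension by topological sorting & $P(u)\subsetneq P(t)$\\
Transfer the rules to it & comparisons are kept & comparisons are kept\\
The rules give serial reads & exclude intervening writers & equivalence~\eqref{eq:total}\\
Serial reads give \Crule{} & separate argument & already in~\eqref{eq:total}\\
Serial reads give \Vrule{} & argument by contradiction & already in~\eqref{eq:total}\\
\hline
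\end{tabular}
\end{table}

Most of the difference lies in the first row of Table~\ref{tab:steps}, a step
that the proof in~\cite{Hosh2026} shares with the proofs of the polygraph and
MVSG criteria. To write out a topological sort in the usual way, one shows that
a nonempty finite order has a minimal element, removes such elements
recursively, and proves by induction that the resulting list contains each
transaction once and respects the order. Formula~\eqref{eq:rho} assigns each
transaction its key independently of the other keys, so these obligations do not
arise. Beyond the definitions, our proof uses two facts: a proper subset of a
finite set has fewer elements, and the lexicographic order on $\mathbb{N}^2$ is
a total order.

One might hope to dispense with linear extensions altogether. The next
proposition shows that their existence is a special case of the theorem.

\begin{proposition}[Order extension as a special case]
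\label{prop:extension}
Let $\sqsubset$ be a strict partial order on a finite set $T$. There is a
history on $T$ for which $\sqsubset$, with $t_0$ adjoined as minimum, satisfies
\CVrules{}, and for which every serial order contains $\sqsubset$.
\end{proposition}

\begin{proof}
For each pair $a\sqsubset b$, create an item that only $t_0$ and $a$ write and
only $b$ reads, with source $a$. For this read, \Crule{} is $a\sqsubset b$, and
\Vrule{} holds because the one other writer, $t_0$, precedes $a$. In any serial
order, \eqref{eq:serial} gives $a<b$.
\end{proof}

Every proof of Theorem~\ref{thm:main} therefore yields the order-extension
theorem for finite sets. Ours spends one formula and one sentence on it.

\section{Equivalence with MVSG}
\label{sec:mvsg}

Hoshino et al.\ also prove that \CVrules{} are equivalent to MVSG acyclicity,
again through the extension theorem. Formula~\eqref{eq:rho} serves here as well,
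and we state the result for each individual order.

\subsection{Equivalence Theorem}

\begin{definition}[MVSG~\cite{Bern1983,Hosh2026}]
A \emph{version order} $\ll$ consists of a strict total order $\ll_x$ on each
$W_x$. The graph $\MVSG(h,\ll)$ on $T\cup\{t_0\}$ has an initial edge
$t_0\to t$ for each $t\in T$, and the following edges for each read
$\vf(x,t_i)=t_j$:
\begin{itemize}
\item the reads-from edge $t_j\to t_i$;
\item for each $t_k\in W_x\setminus\{t_i,t_j\}$, the edge $t_k\to t_j$ if
$t_k\ll_x t_j$, and the edge $t_i\to t_k$ if $t_j\ll_x t_k$.
\end{itemize}
\end{definition}

An order $\prec$ \emph{contains} a graph if $u\prec v$ for every edge $u\to v$.

\begin{theorem}[MVSG Equivalence]
\label{thm:mvsg}
A transaction order on a history $h$ satisfies \CVrules{} if and only if it
contains $\MVSG(h,\ll)$ for some version order $\ll$. Consequently, the
following are equivalent:
\begin{enumerate}
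\item[(a)] $h$ is serializable;
\item[(b)] some transaction order satisfies \CVrules{};
\item[(c)] $\MVSG(h,\ll)$ is acyclic for some version order $\ll$.
\end{enumerate}
\end{theorem}

\subsection{Proof}

\noindent\textbf{Sufficiency} (CV $\Rightarrow$ Containment).
Let $\prec$ satisfy the rules. Take the total order $<$ given
by~\eqref{eq:rho}, which contains $\prec$, and let $\ll_x$ be its restriction to
$W_x$. Initial edges lie in $\prec$ by definition, and reads-from edges by
\Crule{}. Now fix a read $\vf(x,t_i)=t_j$ and a writer
$t_k\in W_x\setminus\{t_i,t_j\}$, and apply \Vrule{}. If $t_k\prec t_j$, then
$t_k<t_j$, and the corresponding edge is $t_k\to t_j$. If $t_i\prec t_k$, then
$t_j<t_i<t_k$, and the corresponding edge is $t_i\to t_k$. In both cases the
edge lies in $\prec$.

\medskip
\noindent\textbf{Necessity} (Containment $\Rightarrow$ CV).
The reads-from edges give \Crule{}. Since $\ll_x$ is total, each instance of
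\Vrule{} has one of its two alternatives as an edge.

\medskip
\noindent\textbf{The three conditions.}
A graph contained in a strict partial order is acyclic. Conversely, the
transitive closure of an acyclic MVSG is a transaction order containing it, with
$t_0$ as minimum because of the initial edges. So (b) and (c) are equivalent,
and Theorem~\ref{thm:main} adds (a). \qed

\section{Related Work}
\label{sec:related}

\subsection{Serializability Characterizations}

The model, the two rules, Theorem~\ref{thm:main}, and the equivalence of (b) and
(c) are due to Hoshino et al.~\cite{Hosh2026}, as is the remark that the rules
survive an extension of the order. The equivalence of (a) and (c) is the theorem
of Bernstein and Goodman~\cite{Bern1983}.

The closest earlier result is Papadimitriou's polygraph
criterion~\cite{Papa1979}; see~\cite[\S2.3]{Tan2019} for a recent account. The
fixed edges of a polygraph correspond to \Crule{}, and its two-way choices to
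\Vrule{}. Ibaraki, Kameda, and Minoura~\cite{Ibar1983} characterize
serializability by a restricted kind of topological sort. Biswas and
Enea~\cite{Bisw2019} define it by a total commit order in which every other
writer preceding a reader also precedes the source. Apart from session
constraints, this is the ``member and upper bound'' reading
of~\eqref{eq:serial} that we use for~\eqref{eq:total}. The disjunction in
\Vrule{} also appears in partial-order planning, where a step that threatens a
causal link is placed before its producer or after its
consumer~\cite{McAl1991}.

\subsection{Linear Extensions}

Szpilrajn~\cite{Szpi1930} proved that every partial order, finite or not,
extends to a total one. Ordering a finite one by predecessor counts is folklore.
It appears as a parallel algorithm for topological sorting in Cook's
survey~\cite{Cook1985}, which credits Ruzzo. Breaking ties in a monotone counter
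by identifiers is how Lamport~\cite{Lamp1978} obtains a total order from logical
clocks. We claim neither device as new.

\section{Conclusion}
\label{sec:conclusion}

For finite histories, the \CVrules{} theorem follows from two observations. On a
total order, the rules define the latest preceding writer. On a partial order,
counting predecessors supplies a total order that keeps every comparison. The
same count gives the equivalence with MVSG acyclicity.

We have not revisited the bounded-width result or the protocol proofs
of~\cite{Hosh2026}, and our proofs have not been mechanized. It would be useful
to measure how much of the Lean development accompanying that paper
formula~\eqref{eq:rho} can replace.

\end{document}
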